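# Exact Learning of Deterministic Action Schemas: A Proof by Substitution

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main result of Shahaf and Amir (2006). Their algorithm, DAG-SLAFS, represents exactly the states and action models that agree with a sequence of actions and partial observations. The setting is theirs: a finite deterministic domain, a fixed schema language, executable actions and noise-free observations. The published argument passes through effect axioms, consequence finding and resolution. Ours is a single induction that uses only substitution, with an invariant taken from symbolic execution. A direct count gives their time and size bound, also in negation normal form. That bound assumes unit-cost table access and rule lists generated in linear time. It is for an implementation that skips unaffected fluents, and it excludes the fixed formulas that describe the language.

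## 1 Introduction

An agent that sees only part of its world, and does not know what its actions do, has two things to track: the current state and the rules that change it. The possible combinations are far too many to list. Shahaf and Amir (2006) showed that in finite deterministic domains they can all be kept in one small directed acyclic graph (DAG), which is updated after each action and observation.

In this paper we reprove that result, their Theorems 4.1 and 4.2. The idea is to fix an initial state and a model. Under that choice, one part of the DAG evaluates to the current state, and another part tells whether the choice still fits the data. The belief state is thus the image of a set under a map. An action changes the map and may shrink the set, and an observation only shrinks the set.

This proves exactness for every schema language of the original paper, every initial formula and arbitrary noise-free observation formulas. Counting the gates that are added gives the bound $O(|\varphi|+|Obs|+t\cdot k\cdot pairs)$. Here $\varphi$ is the initial formula, $|Obs|$ is the total length of the observations, $t$ is the number of steps, $k$ bounds the length of a precondition, and $pairs$ bounds the number of candidate rules for an action. The bound is for a unit-cost implementation that generates these rules in linear time and skips unaffected fluents. Formulas fixed with the language are not counted.

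**Related Work** The algorithm and both theorems are due to Shahaf and Amir (2006), who build on (Amir 2005). Their proof overview has three stages. It axiomatizes the effects of an action, identifies progression with consequence finding in a restricted vocabulary, and argues by resolution that the algorithm produces those consequences. Amir and Chang (2008, Lemma 3.1 and Theorem 3.3) develop the first two stages in detail for propositional models. We need none of the three, because we never eliminate a variable from a formula. Companion papers treat propositional action learning (Shahaf, Chang, and Amir 2006) and filtering with circuits (Shahaf and Amir 2007).

The method we use is not new. Keeping a substitution together with a path condition is symbolic execution (King 1976). Its correctness is proved for programming languages by de Boer and Bonsangue (2021) and by Voogd et al. (2023), whose semantics in terms of a function and a condition is the closest to our invariant. Representing a set of states as the range of a vector of Boolean functions goes back to Coudert, Berthet, and Madre (1989). Regression (Reiter 2001; Brafman and Shani 2016) applies the same substitutions backwards, for a known model. Our contribution is to show that this elementary invariant, with the unknown model among the symbolic inputs, proves the whole learning theorem. No result of these papers is used in the proofs.

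Section 2 states the problem, Section 3 describes the representation, and Section 4 gives the algorithm and the proofs.

## 2 The Transition Learning Problem

Let $P$ be a finite set of ground fluents, such as *On(lamp)*, and let $A$ be a finite set of ground actions, such as *Press(button)*. A *state* is any subset of $P$. A *transition relation* is a set of triples $\langle s,\alpha,s'\rangle$, where $s,s'$ are states and $\alpha\in A$. An *observation* is a propositional formula over $P$. A *transition belief state* is a set $\rho$ of pairs $\langle s,R\rangle$, each consisting of a state and a transition relation.

**Definition 2.1 (SLAFS)** For an action $\alpha$ and an observation $o$,

$$
\begin{aligned}
SLAFS[\alpha](\rho)&=\{\langle s',R\rangle : \langle s,R\rangle\in\rho,\ \langle s,\alpha,s'\rangle\in R\},\\
SLAFS[o](\rho)&=\{\langle s,R\rangle\in\rho : s\models o\}.
\end{aligned}
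$$

For a sequence $\langle\alpha_i,o_i\rangle_{1\le i\le t}$, apply these maps in the order $\alpha_1,o_1,\dots,\alpha_t,o_t$.

The problem is to compute a compact formula for the resulting set.

## 3 Representing Models and Belief States

A schema is a proposition that stands for a rule with variables, such as "pressing $x$ turns $x$ on". Further propositions may specify hidden functions on objects, such as the lamp wired to each button. We call both kinds *model propositions*. Only the following features of a language matter.

**Definition 3.1 (Schema language)** A schema language consists of:

- A finite set of model propositions, and a formula $base$ over them. An assignment is *legal* if it satisfies $base$.
- A finite set $RelatedObjs$ of formulas over the model propositions, exactly one of which holds under each legal assignment.
- For each action $\alpha$, a finite list $L(\alpha)$ of *entries* $(r,\sigma,G,\ell)$. Here $r\in RelatedObjs$, $\sigma$ is a schema, $G$ is a conjunction of literals over $P$, and $\ell$ is a literal over $P$, called the *effect*.

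An entry records that, when $r$ holds, "$\alpha$ causes $\ell$ if $G$" is an instance of $\sigma$.

The languages $SL_0$, *SL-V* and *SL-H* of Shahaf and Amir all have this form, as do their extensions and combinations. Each $r$ is one complete specification of the hidden functions, and $RelatedObjs=\{TRUE\}$ if there are none. A quantified variable contributes one entry for each permitted value.

Besides fluents and model propositions, we use a fresh variable $init_f$ for each $f\in P$. Throughout, $w$ is an assignment to all the variables other than fluents.

**Definition 3.2 (Rule semantics)** Let $w$ be legal. An entry is *activated* in state $s$ if $(s,w)\models r\wedge\sigma\wedge G$. The relation $R_w$ contains $\langle s,\alpha,s'\rangle$ iff no two activated entries of $L(\alpha)$ have opposite effects, and $s'$ results from $s$ by making their effects true and leaving all other fluents unchanged.

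So conflicting effects make an action impossible, while an action that activates nothing leaves the state as it was.

**Definition 3.3 (Denotation)** A formula $\psi$ denotes the transition belief state

$$[\![\psi]\!]=\{\langle s,R_w\rangle : w\text{ is legal and }(s,w)\models\psi\}.$$

This spells out the phrase "$\langle s,R\rangle$ satisfies $\psi$" in the original theorem. In particular, the variables $init_f$ are read existentially.

## 4 Learning Via Substitution

### 4.1 Updating the Formula

**Algorithm Overview** For an action $\alpha$, a literal $\ell$ and a fluent $f$, put

$$
\begin{aligned}
fire_\alpha(\ell)&=\bigvee_{(r,\sigma,G,\ell)\in L(\alpha)} r\wedge\sigma\wedge G,\\
poss_\alpha&=\bigwedge_{f\in P}\neg\big(fire_\alpha(f)\wedge fire_\alpha(\neg f)\big),\\
next_{\alpha,f}&=fire_\alpha(f)\vee\big(f\wedge\neg fire_\alpha(\neg f)\big).
\end{aligned}
$$

The algorithm keeps a formula $kb$ and a tuple of formulas $expl=(expl_f)_{f\in P}$. We write $\psi[expl]$ for $\psi$ with each fluent $f$ replaced by a pointer to $expl_f$.

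```
PROCEDURE DAG-SLAFS(⟨α_i, o_i⟩ for i = 1..t, φ)
1: expl_f := init_f, for each f in P
2: kb := φ[expl]
3: for (α, o) = (α_1, o_1), ..., (α_t, o_t) do
4:     expl'_f := next_{α,f}[expl], for each f in P
5:     kb := kb ∧ poss_α[expl] ∧ o[expl']
6:     expl := expl'
7: return base ∧ kb ∧ ⋀_f (f ↔ expl_f)
```

*Figure 1: The algorithm of Shahaf and Amir, with its subroutines inlined.*

The original pseudocode writes $poss$ and $next$ by cases. In place of each such formula $X$ it uses $\bigwedge_r(r\to X^r)$, where $X^r$ is built from the entries for $r$ alone, without the factor $r$. Exactly one $r$ holds under a legal assignment, so the two forms then have the same value. The correctness proof applies to both.

**Example** Take one fluent *On*, one action, and $\varphi=base=TRUE$. There are two schemas: $\sigma_+$ turns *On* true unconditionally, and $\sigma_-$ turns it false if it is true. Write $x=init_{On}$. The action gives $expl_{On}\equiv\sigma_+\vee(x\wedge\neg\sigma_-)$. Observing $\neg On$ then gives $kb\equiv\neg\sigma_+\wedge(\neg x\vee\sigma_-)$. Thus $\sigma_+$ is refuted, and either the lamp began off or $\sigma_-$ holds.

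**Two Identities** The formula $fire_\alpha(\ell)$ says that some activated entry has effect $\ell$. Hence $poss_\alpha$ says that there is no conflict, and $next_{\alpha,f}$ says that $f$ is made true, or was true and is not made false. For legal $w$, Definition 3.2 therefore reads

$$\langle s,\alpha,s'\rangle\in R_w\iff (s,w)\models poss_\alpha\ \text{ and }\ s'=\{f:(s,w)\models next_{\alpha,f}\}.\tag{1}$$

Next, a tuple $e=(e_f)_{f\in P}$ of formulas without fluents evaluates under $w$ to a state $e(w)=\{f:w\models e_f\}$. For every formula $\psi$,

$$w\models\psi[e]\iff (e(w),w)\models\psi.\tag{2}$$

Indeed, each leaf $f$ on the right has the value of the node that replaces it on the left, and all other leaves and gates are the same.

**Theorem 4.1** *Fix a schema language. For every formula $\varphi$ over the fluents and model propositions, and every sequence of actions and observations,*

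$$[\![\,\text{DAG-SLAFS}(\langle\alpha_i,o_i\rangle_{1\le i\le t},\varphi)\,]\!]=SLAFS[\langle\alpha_i,o_i\rangle_{1\le i\le t}]([\![\varphi]\!]).$$

**Proof** No fluent ever occurs in $kb$ or $expl$. Given $w$, the conjunct $\bigwedge_f(f\leftrightarrow expl_f)$ just says that the state is $expl(w)$. So at any stage the formula of line 7 denotes

$$\rho=\{\langle expl(w),R_w\rangle : w\text{ legal},\ w\models kb\}.\tag{3}$$

After line 2, $expl(w)$ is the state written in the variables $init_f$, which can be chosen independently of the model. Since $kb=\varphi[expl]$, identity (2) gives $\rho=[\![\varphi]\!]$.

Now consider a step $(\alpha,o)$ and a legal $w$. By (1) and (2), $R_w$ has an $\alpha$-transition from $expl(w)$ iff $w\models poss_\alpha[expl]$, and that transition leads to $expl'(w)$. By (2), $o$ holds in $expl'(w)$ iff $w\models o[expl']$. Applying Definition 2.1 to each pair in (3), we get

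$$SLAFS[o]\big(SLAFS[\alpha](\rho)\big)=\{\langle expl'(w),R_w\rangle : w\text{ legal},\ w\models kb\wedge poss_\alpha[expl]\wedge o[expl']\}.$$

This is (3) for the updated $kb$ and $expl$. Induction on $t$ finishes the proof. ∎

**Complexity** The size of a DAG is its number of nodes and edges. Let $k\ge1$ bound the length of a precondition, and let $pairs\ge1$ bound the length of each list $L(\alpha)$. We make three cost conventions explicit:

- Variables and pointers occupy one word, and a table access takes constant time.
- Each list $L(\alpha)$ can be produced in time $O(k\cdot pairs)$.
- The formula $base$ and the members of $RelatedObjs$ are built once with the language. They are referenced by pointer and are not counted. (The output contains $base$ even when $t=0$.)

**Theorem 4.2** *Under these conventions, DAG-SLAFS can be implemented with time and output size*

$$O(|\varphi|+|Obs|+t\cdot k\cdot pairs)$$

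*by skipping the fluents that an action cannot affect. The same bound holds if the DAG is kept in negation normal form.*

**Proof** Keep $expl$ in a table, and create the slot $expl_f=init_f$ when $f$ is first met. Building $\psi[expl]$ takes one pass over $\psi$ and costs $O(|\psi|)$, however large the $expl_f$ are. Adding a conjunct to $kb$ takes one gate. So $\varphi$ and the observations cost $O(|\varphi|+|Obs|)$.

For an action $\alpha$, group the entries of $L(\alpha)$ by effect. If neither $f$ nor $\neg f$ is an effect, then $next_{\alpha,f}\equiv f$ and the conjunct of $poss_\alpha$ for $f$ is true, so we skip $f$. At most $pairs$ fluents remain. Each entry has length $O(k)$ and is used once in $poss_\alpha$ and once in a single $next_{\alpha,f}$. Building these formulas, and then overwriting the affected slots, costs $O(k\cdot pairs)$.

Line 7 costs a constant for each slot, which we charge to the creation of that slot. For a fluent that was never met we omit $f\leftrightarrow init_f$. This preserves the denotation, because $init_f$ occurs nowhere else and can be chosen to match $f$.

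For negation normal form, use the standard device of storing with each node a twin for its negation. The twin of a literal is the opposite literal. The twin of an $\wedge$- or $\vee$-gate is the dual gate on the twins of its children. Negation exchanges a node with its twin, and $\to$ and $\leftrightarrow$ expand into a constant number of gates. The cost grows by a constant factor. ∎

**Reading the Bound** The following remarks relate Theorem 4.2 to the comments that accompany it in the original paper. None is needed for the proofs above.

*Full loops.* Running the original loops over all of $P$ and $RelatedObjs$ adds $O((t+1)\,|P|\,|RelatedObjs|)$ to the count. Shahaf and Amir also note that independence from the domain size needs a modified implementation.

*The value of pairs.* Suppose schemas use $v\ge1$ symbols for parameters, hidden objects and quantified variables, of which $q$ are quantified. Let $Obj$ and $Pred$ be the sets of objects and predicates, and let $r_p$ be the largest predicate arity. There are at most $\lambda=2|Pred|\,v^{r_p}$ literal patterns, hence at most $\lambda(\lambda^k+1)$ schemas for an action. We may therefore take
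$$pairs=2\,|RelatedObjs|\,|Obj|^q\,\lambda^{k+1}.$$
For $SL_0$ with bounded $k$ and bounded arities, this is $O(|Pred|^{k+1})$.

*Conjunctions of literals.* The original paper drops $|Obs|$ for observations of this form. When $pairs\ge|P|$ this is immediate, since an observation has at most $2|P|$ distinct literals. In general, the size bound holds with $|P|$ in place of $|Obs|$. To see this, skip an observed literal if it has already been added to $kb$ since its slot was last written. There are at most $|P|+t\cdot pairs$ writes, and each admits at most two literals. Some such term is needed, because one observation of all the fluents can force the output to mention each of them.

## 5 Conclusions

DAG-SLAFS simulates every candidate model from every candidate initial state at once. Identity (1) transcribes the rule semantics, identity (2) says that substitution commutes with evaluation, and together they preserve invariant (3). Soundness and completeness come from the same equality of sets. The complexity bound holds because substituting a pointer has constant cost.

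### 5.1 Limitations and Further Directions

**Noise and nondeterminism:** The proof uses the fact that an initial state and a model determine the whole execution. Nondeterministic effects could be encoded by fresh variables at each step, but the number of variables would then grow with $t$. Noisy observations are not covered.

**Inference:** As in the original paper, the bound concerns building the representation. Extracting a consistent model from it is a satisfiability problem, for which we claim no polynomial bound.
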